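# Understanding the One-Step Hypergradient in Hyperparameter Optimization: Averaging over Splits Maximizes the Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online hyperparameter optimization differentiates the validation loss through a single training step. This is regarded as a cheap and biased substitute for the exact hypergradient. We show that, for weight decay, its average over cross-validation folds follows a different criterion: the marginal likelihood, or evidence. When the inner problem is solved by sampling, the identity is exact for nonconvex models of any size. For the deterministic OEHG algorithm of Zhou, Shu, Liu and Meng on ridge regression with Gaussian data, it holds up to an error of order $U^{-1/2}$ with $U$ folds, for any number of parameters and hyperparameters. In high-dimensional random-effects regression, the fixed point of OEHG attains the locally minimax excess error, constant included, as $U\to\infty$. OEHG converges to that point globally when the feature groups are independent. Exact hypergradients on the same folds do strictly worse: for a single penalty we compute the ratio of the two excess errors, which always exceeds one and can be arbitrarily large.

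## 1 Introduction

The accuracy of a trained model depends strongly on its regularization strengths, and there may be one for each layer or each weight. Gradient-based hyperparameter optimization (HPO) chooses them through the bilevel problem

$$\min_\lambda L^{val}(\theta(\lambda))\quad\text{s.t.}\quad \theta(\lambda)=\arg\min_\theta L^{tr}(\lambda,\theta).\tag{1}$$

The hypergradient is usually approximated by differentiating through $K$ inner steps, with an error that decays geometrically in $K$ [2, 3]. Many successful methods nevertheless take $K=1$ [4, 5, 6], which replaces an inverse Hessian by the identity. Luketina et al. [4] pointed out that they could not guarantee convergence of such a method.

Zhou, Shu, Liu and Meng [1] drew attention to the variance that the data contribute to a hypergradient, and proposed averaging over $U$ training–validation splits. Their online ensemble hypergradient algorithm (OEHG) combines this average with $K=1$. In their experiments with one penalty per weight, it outperforms single-split differentiation with $K$ as large as 256. Their theorems do not cover OEHG. They leave open what it optimizes, whether it converges, and how much the truncation costs.

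We answer these questions for weight decay. Truncation and averaging together turn cross-validation into MacKay's evidence maximization [7]. Under the hierarchical model behind weight decay, this change of criterion improves generalization. Table 1 compares our results with earlier ones.

**Table 1.** Analyses of truncated hypergradients.

| | Criterion followed at $K=1$ | Generalization |
|---|---|---|
| Grazzi et al. [2] | not identified | not studied |
| Bao et al. [8], Zhou et al. [1] | not identified | upper bounds growing exponentially in $K$ |
| This paper | the evidence | optimal constant in random-effects regression |

Our contributions are the following.

(1) For sampled inner solutions, the one-step ensemble hypergradient equals the evidence gradient. It has the smallest noise-to-signal ratio among all differentiation schemes and splits (Theorem 1).

(2) For deterministic OEHG on ridge regression, we prove the equivalence with a dimension-free error and no assumption on the regression coefficients (Theorem 2).

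(3) With Gaussian features and random coefficients, the fixed point of OEHG lies within $O_P((nU)^{-1/2})$ of the evidence maximizer. It is asymptotically optimal among all estimators (Theorem 3). We also prove global linear convergence (Theorem 4).

(4) We compute the factor by which exact hypergradients increase the excess error (Theorem 5).

Section 2 describes the algorithms. Sections 3 and 4 identify the criterion, and Section 5 treats generalization and convergence. Section 6 discusses related work. All proofs are in the appendices.

## 2 Preliminary

### 2.1 Gradient-based HPO with Several Splits

Given samples $z_1,\dots,z_n$ and a loss $\ell$, put $L_S(\theta)=\sum_{i\in S}\ell(\theta;z_i)$. The indices are partitioned into $U\ge2$ folds $V$ of size $m=n/U$.

The coordinates of $\theta\in\mathbb R^d$ are partitioned into $p$ groups with coordinate projections $P_k$, and $\Lambda=\sum_k\lambda_kP_k$. The case $p=d$ gives one penalty per weight. We write $s=\log\lambda$ and $\partial_k=\partial/\partial s_k$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

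The model validated on fold $V$ is

$$\theta_V(\lambda)=\arg\min_\theta\ L_{V^c}(\theta)+\tfrac12\theta^\top\Lambda\theta .$$

Let $H_V$ be the Hessian of this objective at its minimizer. The gradient in $\lambda$ of the cross-validation loss $\sum_VL_V(\theta_V(\lambda))$ is the *exact ensemble hypergradient*

$$\Psi^\infty_k(\lambda)=-\sum_V\big\langle H_V^{-1}P_k\theta_V,\nabla L_V(\theta_V)\big\rangle .$$

### 2.2 The Online Ensemble Hypergradient

OEHG [1] keeps one model per split and differentiates only through its latest step. With inner rate $\alpha$ and outer rate $\eta/\alpha$, it reads

$$\begin{aligned}\theta_V^{t+1}&=\theta_V^t-\alpha\big(\nabla L_{V^c}(\theta_V^t)+\Lambda^t\theta_V^t\big),\\ \lambda_k^{t+1}&=\lambda_k^t+\eta\sum_V\big\langle P_k\theta_V^t,\nabla L_V(\theta_V^{t+1})\big\rangle .\end{aligned}\tag{2}$$

When $\lambda$ is restricted to a box, we clip it after each step. At inner equilibrium the update is $\lambda\leftarrow\lambda-\eta\Psi(\lambda)$, where

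$$\Psi_k(\lambda)=-\sum_V\big\langle P_k\theta_V,\nabla L_V(\theta_V)\big\rangle .\tag{3}$$

The interior fixed points of OEHG correspond to the zeros of $\Psi$. After tuning, the final model is fitted on all $n$ samples.

## 3 Rethinking the One-Step Hypergradient from an Evidence Perspective

The mechanism is clearest when the inner problem is solved by sampling.

**Assumption 1.** For each $z$, the loss $\ell(\theta;z)=-\log p(z\mid\theta)$ is bounded below and continuously differentiable in $\theta$, and its gradient grows at most polynomially.

This allows neural networks with common smooth activations. The evidence is

$$\mathcal Z(\lambda)=\mathbb E_{\theta\sim N(0,\Lambda^{-1})}\,e^{-L_{[n]}(\theta)}.$$

Let $\mu_S$ be the posterior with density proportional to $\exp(-L_S-\frac12\theta^\top\Lambda\theta)$. Adding $N(0,2\alpha I)$ noise to the inner step in (2) gives the Langevin algorithm for $\mu_{V^c}$. The validation loss of the sampled models is their predictive log-loss, $-\log\mathbb E_{\mu_{V^c}}e^{-L_V}$.

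A differentiation scheme supplies a $d\times p$ matrix $v$ that stands for $\partial\theta/\partial\lambda$. It may depend on $\theta$, $\lambda$ and the training data. The chain rule then gives the hypergradient

$$h_V^v=\frac{\mathbb E_{\mu_{V^c}}\big[v^\top\nabla L_V\,e^{-L_V}\big]}{\mathbb E_{\mu_{V^c}}\big[e^{-L_V}\big]}.\tag{4}$$

Differentiating one Langevin step, dividing by $\alpha$ and letting $\alpha\to0$ gives (4) with $k$-th column $v_k=-P_k\theta$. Let $h^1$ be the sum of these one-step hypergradients over the folds.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every data set, every $\lambda$ and every $U\ge2$,*

$$h^1=-2\nabla_s\log\mathcal Z .$$

*Hence the flow $\dot\lambda=-h^1$ increases the evidence, and its equilibria are the stationary points of the evidence.*

*(b) Suppose that $\theta\sim N(0,\Lambda^{-1})$, that the $z_i$ are i.i.d. from $p(\cdot\mid\theta)$, and that $\mathbb E[\nabla\ell(\theta;z_i)\mid\theta]=0$. Let $h$ be any fixed linear combination of hypergradients (4), over any splits and schemes with $v^\top\nabla L_V$ square integrable. Then $\mathbb Eh=0$. Put $S=\nabla_s\log\mathcal Z$ and $D=\mathbb E[hS^\top]$. If $D$ is invertible, then*

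$$D^{-1}\operatorname{Cov}(h)\,D^{-\top}\succeq\big(\mathbb E[SS^\top]\big)^{-1},$$

*with equality for $h=h^1$.*

**Remark.** The matrix $D$ is the response of $\mathbb Eh$ to a change in the true log-hyperparameter. The left side is therefore the noise of $h$ measured in hyperparameter units. By (b), truncation causes no bias at the true hyperparameter, and the shortest horizon minimizes the noise. The inequality is Godambe's [9]. The new fact is that the one-step ensemble attains it.

## 4 An Instance without Sampling: Ridge Regression

We return to the deterministic algorithm (2). Let $\ell=(y_i-x_i^\top\theta)^2/(2n)$, with design $X\in\mathbb R^{n\times d}$. Define

$$G_k=\frac{XP_kX^\top}{n},\qquad \Omega=I+\sum_{k=1}^p\frac{G_k}{\lambda_k},\qquad A=\Omega^{-1},$$

$$B_0=A,\qquad B_k=\frac{G_kA}{\lambda_k},\qquad \pi_k=\frac{\operatorname{tr}B_k}{n}.$$

Then $\sum_{k=0}^pB_k=I$. We write $\pi=(\pi_1,\dots,\pi_p)^\top$.

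The full-data fit is $\theta(\lambda)=\Lambda^{-1}X^\top Ay/n$, with residual $Ay$. The evidence is the likelihood of $y\sim N(0,\sigma^2\Omega)$. Maximizing it over the unknown $\sigma$ leaves the following objective to be minimized:

$$f_{ev}=\log\frac{y^\top Ay}{n}+\frac1n\log\det\Omega .$$

MacKay's fixed-point equations [7] are $M(\lambda)=0$, where

$$M_k=\frac1{\pi_0}\Big(\lambda_k\|P_k\theta(\lambda)\|^2-\pi_k\,\frac{\|y-X\theta(\lambda)\|^2}{n\pi_0}\Big).$$

Let $Q_V$ be the coordinate projection of $\mathbb R^n$ onto fold $V$. Let $\mathcal B(Y)=\sum_VQ_VYQ_V$ be the block-diagonal part of a matrix $Y$.

**Lemma 1.** *Put $R=\mathcal B(A)^{-1}A$. The cross-validation loss is $\|Ry\|^2/(2n)$. Moreover $\Psi_k=y^\top W_ky/n$ and $M_k=y^\top W_k^\circ y/n$, where*

$$W_k=R^\top\big(B_k-\mathcal B(B_k)R\big),\qquad W_k^\circ=\pi_0^{-2}A(\pi_0B_k-\pi_kA).$$

*For $y\neq0$,*

$$M=\frac{y^\top Ay}{n\pi_0^2}\,(\pi_0I+\pi\mathbf 1^\top)\,\nabla_sf_{ev}.\tag{5}$$

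**Remark.** The matrix $\pi_0I+\pi\mathbf 1^\top$ has inverse $(I-\pi\mathbf 1^\top)/\pi_0$. The zeros of $M$ are therefore the stationary points of the evidence. Replacing every $\mathcal B(B_l)$ by $\pi_lI$ turns $W_k$ into $W_k^\circ$.

The next theorem bounds the cost of this replacement.

**Theorem 2.** *Let $n\ge4$, and let the rows $(x_i,y_i)$ be i.i.d. centered Gaussian with arbitrary covariance. Let $\mathcal G=[X\ y]^\top[X\ y]$. Let $\lambda$ be any positive measurable function of $\mathcal G$, and put $\kappa=\|\Omega(\lambda)\|$. For all $d$ and $p$,*

$$\mathbb E\big[\|\Psi(\lambda)-M(\lambda)\|_1\ \big|\ \mathcal G\big]\le C\kappa^4\,\frac{\|y\|^2}{n}\cdot\frac1{\sqrt U},$$

*where $C$ is an absolute constant.*

**Remark.** The bound is on the sum of all $p$ coordinate errors, even when $p=d>n$. It applies at evidence maximizers, since these are determined by $\mathcal G$. Zhou et al. obtain a $U^{-1/2}$ rate for ensemble hypergradients by treating the splits as independent. The splits share one data set, so their average need not approach a population quantity. For OEHG the rate holds around the empirical field $M$.

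## 5 Generalization of OEHG

### 5.1 Excess Error

We use the grouped random-effects model, as in [11]:

$$\theta^*\sim N\big(0,\sigma^2(n\Lambda^*)^{-1}\big),\qquad y=X\theta^*+N(0,\sigma^2I).$$

Both $\lambda^*$ and $\sigma$ are unknown. Expectations are conditional on $X$.

Let $\Sigma$ be the second-moment matrix of a test input, and put $\|a\|_\Sigma^2=a^\top\Sigma a$. The oracle fit $\theta(\lambda^*)$ is the posterior mean. The excess test error of an estimator $\tilde\theta$ is thus

$$\operatorname{Exc}(\tilde\theta)=\mathbb E\|\tilde\theta-\theta^*\|_\Sigma^2-\mathbb E\|\theta(\lambda^*)-\theta^*\|_\Sigma^2=\mathbb E\|\tilde\theta-\theta(\lambda^*)\|_\Sigma^2 .$$

**Assumption 2.** The hyperparameter ranges over a box $[\lambda_-,\lambda_+]^p\subset(0,\infty)^p$ with $\lambda^*$ in its interior. For a constant $\kappa$, we have $\|G_k\|\le\kappa$, $\|\Sigma\|\le\kappa$, and

$$\Big\|a_0I+\sum_ka_kG_k\Big\|_F^2\ge n\|a\|^2/\kappa\qquad\text{for all }a\in\mathbb R^{p+1}.$$

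From now on, constants depend only on $p$, $\kappa$, the box and $(\lambda^*,\sigma)$. They are locally uniform in $(\lambda^*,\sigma)$. *Overwhelming probability* means probability $1-O(n^{-q})$ for every $q$.

The folds enter through one number,

$$\delta=\max_{0\le k\le p}\ \max_{|\beta|\le2}\ \sup_\lambda\ n^{-1/2}\big\|\partial^\beta\big(\mathcal B(B_k)-\pi_kI\big)\big\|_F .$$

**Lemma 2.** *Let the $x_i$ be i.i.d. $N(0,\Sigma)$ with $\|\Sigma\|=O(1)$ and $d=O(n)$. Suppose that the eigenvalues of the matrix $(\|P_k\Sigma P_l\|_F^2/n)_{k,l}$ are bounded away from zero. Then the bounds in Assumption 2 hold for a fixed $\kappa$ with probability tending to one, and $\delta=O_P(U^{-1/2})$.*

Put $J_{kl}=\operatorname{tr}(B_kB_l)/n$ for $0\le k,l\le p$. Define the $p\times p$ matrices

$$F_{kl}=\tfrac12(J_{kl}-\pi_k\pi_l),\qquad \Gamma_{kl}=\mathbb E\big[(\partial_k\theta)^\top\Sigma\,\partial_l\theta\big],$$

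and let $\mathcal E^*=\operatorname{tr}(\Gamma F^{-1})$, evaluated at $\lambda^*$.

**Theorem 3.** *Let Assumption 2 hold and let $\delta$ be below a suitable constant. With overwhelming probability, $\Psi$ has exactly one zero $\hat\lambda$ in the box and $f_{ev}$ has exactly one minimizer $\hat\lambda_{ev}$ there. On the exceptional event, define both as arbitrary points of the box. Then:*

*(a) $\big(\mathbb E\|\hat\lambda-\hat\lambda_{ev}\|^2\big)^{1/2}\le C(\delta n^{-1/2}+n^{-1})$.*

*(b) $\big|n\operatorname{Exc}(\theta(\hat\lambda))-\mathcal E^*\big|\le C(\delta+n^{-1/2})$.*

*(c) For every estimator $\tilde\theta$ and every small $\varepsilon>0$,*

$$\sup\ n\operatorname{Exc}(\tilde\theta)\ge\mathcal E^*-C\varepsilon-C_\varepsilon n^{-1/2},$$

*where the supremum is over true values of $(s,\log\sigma^2)$ within $\varepsilon$ of the given one.*

**Remark.** For Gaussian designs, (a) gives a distance $O_P((nU)^{-1/2})$, while the statistical error of either estimator has order $n^{-1/2}$. So the fixed point of OEHG is locally asymptotically minimax whenever $U\to\infty$, however slowly. Efficiency of maximum likelihood in Gaussian covariance models is classical [12], and (c) is a van Trees argument [13]. The new statements are (a) and (b).

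### 5.2 Convergence

Define the $p\times p$ matrix $N_{kl}=\pi_0J_{kl}-\pi_kJ_{0l}$. We use the condition

$$N_{kk}-\sum_{l\ne k}|N_{kl}|\ge c_0>0\quad\text{for all }k\text{ and all }\lambda\text{ in the box.}\tag{6}$$

A *Gaussian design with independent groups* has i.i.d. $N(0,\Sigma)$ rows, where $\Sigma$ is bounded and block diagonal with respect to the groups. Block $k$ has size $d_k$ with $d_k/n\to\varphi_k\in(0,\infty)$. Its spectral distribution converges to a law $\nu_k$ that is not concentrated at zero. Such designs satisfy the hypotheses of Lemma 2.

**Theorem 4.** *Let Assumption 2 and (6) hold, and let $\delta$ be below a constant that may also depend on $c_0$. With overwhelming probability the following holds. For $0<\alpha\le1/(p\kappa+\lambda_+)$, every initialization with $\lambda^0$ in the box, and all sufficiently small $\eta$, the iterates (2) converge linearly to $\hat\lambda$ and $\theta_V(\hat\lambda)$.*

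*Condition (6) follows from Assumption 2 when $p=1$. For every fixed $p$, it holds with probability tending to one for Gaussian designs with independent groups.*

### 5.3 The Cost of Exact Hypergradients

Take $p=1$ and a Gaussian design as above, with parameters $\varphi$ and $\nu$. With one group, the features may be arbitrarily correlated. Let $g>0$ solve

$$\lambda^*=\frac1g-\varphi\int\frac{\omega}{1+g\omega}\,d\nu(\omega).\tag{7}$$

With $\gamma(\omega)=g\omega/(1+g\omega)$, put

$$\psi=\varphi\int\gamma^2d\nu,\qquad u=\varphi\int\gamma^2(1-\gamma)\,d\nu,\qquad v=\varphi\int\gamma^2(1-\gamma)^2d\nu .$$

**Theorem 5.** *Let $n,U\to\infty$. With probability tending to one, the exact hypergradient $\Psi^\infty$ has a unique zero $\hat\lambda^\infty$ in the box. Define $\hat\lambda^\infty$ as any point of the box otherwise. Then, in probability over $X$,*

$$\frac{\operatorname{Exc}(\theta(\hat\lambda^\infty))}{\operatorname{Exc}(\theta(\hat\lambda))}\longrightarrow 2\psi+(1-\psi)\frac{\psi v}{u^2}\ \ge\ 1+\psi\ >\ 1 .$$

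*The limit equals $1+\psi$ for $\Sigma=I$. It is unbounded over $\nu$, even for $\varphi=1/2$ and $\lambda^*=1$.*

**Remark.** Both methods use the same data and the same folds, so the gap is due to the horizon alone. For isotropic features with $d=n$, the ratio tends to 2 as $\lambda^*\to0$.

## 6 Related Work

**Truncated hypergradients.** The one-step method for regularization parameters is due to Luketina et al. [4], and its ensemble version to Zhou et al. [1]. The analyses in [2, 3] bound the distance to the exact hypergradient. Wu et al. [15] show that short horizons harm the tuning of learning rates. Vicol et al. [16] show that warm starts and truncation affect which solution an underdetermined bilevel problem returns. To our knowledge, the one-step method has not previously been connected with the evidence.

**Evidence and cross-validation.** Fong and Holmes [17] write the log evidence as a sum of cross-validation scores over all training-set sizes. Theorem 1 uses one size and one partition, and concerns the gradient. Golub, Heath and Wahba [10] obtained generalized cross-validation as a rotation-invariant form of leave-one-out. Section 4 applies that idea to the one-step hypergradient and arrives at the evidence. Online Laplace methods [18] optimize the evidence directly, but need curvature estimates, which OEHG does not compute.

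**Efficiency of tuning rules.** Wahba [19], Stein [14], Efron [20] and Bachoc [21] compare likelihood with cross-validation or $C_p$ for splines and Gaussian processes. That likelihood is more efficient under a correct prior is known from this literature, and Stein found a variance ratio of 2 for linear splines. For ridge regression with $d$ proportional to $n$, the results in [11, 22] give tuning rules whose excess error tends to zero. Theorems 3 and 5 determine the order-$1/n$ term for the two hypergradient methods.

## 7 Conclusion

Averaged over folds, the one-step hypergradient for weight decay performs empirical Bayes. In random-effects regression its fixed point is asymptotically optimal, and exact differentiation gives a larger excess error. The distance from the exact hypergradient is therefore not by itself a measure of how well an HPO method generalizes.

**Limitations and future work.** Optimality is proved under the hierarchical model. When that model is badly wrong, the evidence can be a worse criterion than cross-validation [19], and Theorem 2 shows that OEHG still follows the evidence. Our results for the deterministic algorithm concern squared loss, and Section 5 keeps $p$ fixed. Sample weights and architecture parameters are not covered, and we report no experiments.

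## Appendix A. Proof of the Theorem in Section 3

**Proof of Theorem 1.** (a) The full posterior $\mu=\mu_{[n]}$ is proportional to $e^{-L_V}\mu_{V^c}$. So (4) reads

$$h_V^v=\mathbb E_\mu[v^\top\nabla L_V].\tag{8}$$

The measure no longer depends on $V$. Summing over the folds gives $h_k^1=-\mathbb E_\mu\langle P_k\theta,\nabla L_{[n]}\rangle$.

By Assumption 1, the density of $\mu$ and its gradient have Gaussian decay. Integration by parts gives $\mathbb E_\mu\langle P_k\theta,\nabla L_{[n]}+\Lambda\theta\rangle=\operatorname{tr}P_k$. Hence

$$h^1_k=\lambda_k\mathbb E_\mu\|P_k\theta\|^2-\operatorname{tr}P_k .$$

Differentiating the Gaussian density in $\mathcal Z$ gives the same expression for $-2\partial_k\log\mathcal Z$. Along the flow,

$$\frac{d}{dt}\log\mathcal Z=2\sum_k\frac{(\partial_k\log\mathcal Z)^2}{\lambda_k}\ge0 .$$

(b) By (8), $h_V^v$ is the conditional expectation of $v^\top\nabla L_V$ given the data. Given $\theta$ and the training data, $v$ is fixed and $\nabla L_V$ has mean zero. So $\mathbb Eh=0$.

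Put $\mathcal I=\mathbb E[SS^\top]$. It is finite by the formula for $h^1$, and invertible because $D$ is. The inequality follows from

$$0\preceq\operatorname{Cov}(h-D\mathcal I^{-1}S)=\operatorname{Cov}(h)-D\mathcal I^{-1}D^\top .$$

For $h=-2S$ this covariance vanishes. ∎

## Appendix B. Proofs of the Results in Section 4

**Proof of Lemma 1.** We use the leave-out argument of [24]. Let $\tilde r=Ry$, fix $V$, and put $w=y-Q_V\tilde r$. Then

$$Q_VAw=Q_V\big(Ay-\mathcal B(A)\tilde r\big)=0 .$$

So the full-data fit to the response $w$ has zero residual on $V$. Since $w=y$ off $V$, this fit solves the normal equations for $V^c$. Therefore $\theta_V=\Lambda^{-1}X^\top Aw/n$, and

$$Q_V(y-X\theta_V)=Q_V\tilde r,\qquad Q_VXP_k\theta_V=Q_V\big(B_ky-\mathcal B(B_k)\tilde r\big).$$

These identities give the formulas for the loss and for $\Psi$. The formula for $M$ follows from $\lambda_k\|P_k\theta(\lambda)\|^2=y^\top AB_ky/n$.

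Put $q_k=y^\top AB_ky/y^\top Ay$, so that $\sum_{k=0}^pq_k=1$. Since $\partial_kA=AB_k$, we have $\partial_kf_{ev}=q_k-\pi_k$. Hence

$$\pi_0q_k-\pi_kq_0=\pi_0\,\partial_kf_{ev}+\pi_k\sum_{l\ge1}\partial_lf_{ev},$$

which is (5). ∎

We will use a standard identity. If $w$ is uniform on the unit sphere of $\mathbb R^j$ and $Y$ is symmetric, then

$$\mathbb E(w^\top Yw)^2=\frac{(\operatorname{tr}Y)^2+2\|Y\|_F^2}{j(j+2)}.\tag{9}$$

**Proof of Theorem 2.** The coordinates of $\Psi$ and $M$ are additive over the members of a group. It therefore suffices to treat $p=d$. We may assume $y\ne0$.

*Step 1: a deterministic bound.* Let $a_j$ be the columns of $\tilde X=X\Lambda^{-1/2}/\sqrt n$. Then $B_j=a_ja_j^\top A$, $\|\tilde X\|\le\sqrt\kappa$ and $\|A\tilde X\|\le1$. Define the seminorm

$$[Y]=\sum_j|a_j^\top YAa_j|\le\|\tilde X^\top YA\tilde X\|_*\le\sqrt\kappa\,\|Y\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm.

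Put $r=Ay/\pi_0$, $e=r/\|r\|$ and $\tilde r=Ry$. Since $\kappa^{-1}I\preceq A\preceq I$, both $r$ and $\tilde r$ have norm at most $\kappa\|y\|$. By Lemma 1,

$$n\Psi_j=a_j^\top\big(\tilde ry^\top-\mathcal B(\tilde r\tilde r^\top)\big)Aa_j,\qquad nM_j=a_j^\top\big(ry^\top-\|r\|^2I/n\big)Aa_j .$$

With $A^\circ=A-\pi_0I$, we have $\tilde r-r=-\mathcal B(A)^{-1}\mathcal B(A^\circ)r$. The map $\mathcal B$ does not increase the nuclear norm. Therefore

$$\frac{n\|\Psi-M\|_1}{\|y\|^2}\le3\kappa^{7/2}\|\mathcal B(A^\circ)e\|+\kappa^2\big[\mathcal B(ee^\top)-I/n\big].\tag{10}$$

Given $\mathcal G$, the law of $[X\ y]$ is invariant under left multiplication by orthogonal matrices. So $e$ is uniform on the sphere. Given $\mathcal G$ and $e$, the law remains invariant under the orthogonal maps that fix $e$. All expectations below are conditional on $\mathcal G$.

Put $\Pi=I-ee^\top$ and $\tau^2=\sum_V\|Q_Ve\|^4$. Then $1/U\le\tau^2\le1$, and (9) gives

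$$\mathbb E\tau^2=\frac{m+2}{n+2}\le\frac3U .$$

*Step 2: the first term of (10).* Write $A^\circ=Y+eb^\top+b'e^\top$, where $Y=\Pi A^\circ\Pi$ and $\|b\|,\|b'\|\le1$. Each rank-one term contributes at most $\tau$ to $\|\mathcal B(A^\circ)e\|$.

The matrix $Y$ acts on $e^\perp$, with $\|Y\|\le1$ and $|\operatorname{tr}Y|\le1$. Condition on $e$ and fix a unit vector $w\perp e$. Write $Yw=(w^\top Yw)w+w'$. The vector $w'$ has norm at most one, and its law is rotation invariant in $\{e,w\}^\perp$. By invariance and (9), $\mathbb E[(w^\top Yw)^2\mid e]\le3/n$. Hence

$$\mathbb E\big[\|Q_VYw\|^2\mid e\big]\le2\Big(\frac3n+\frac m{n-2}\Big)\le\frac CU .$$

Now $\|\mathcal B(Y)e\|^2=\sum_V\|Q_VY\Pi Q_Ve\|^2$ and $\sum_V\|\Pi Q_Ve\|^2\le1$. It follows that $\mathbb E\|\mathcal B(A^\circ)e\|\le C/\sqrt U$.

*Step 3: the second term of (10).* The matrix $Y_1=\mathcal B(ee^\top)$ has trace one and Frobenius norm $\tau$, and $e^\top Y_1e=\tau^2$. Put

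$$t=\frac{1-\tau^2}{n-1},\qquad Y_2=\Pi Y_1\Pi-t\Pi .$$

Then $\|Y_1-\Pi Y_1\Pi\|_*\le2\tau$ and $\|t\Pi-I/n\|_*=\tau^2$. So

$$[Y_1-I/n]\le3\sqrt\kappa\,\tau+[Y_2].$$

The matrix $Y_2$ is determined by $e$. It is symmetric and traceless on $e^\perp$, with $\|Y_2\|_F\le\tau$. Invariance, polarization and (9) give

$$\mathbb E\big[|a_j^\top Y_2Aa_j|\ \big|\ e\big]\le\frac{2\tau}{n}\|a_j\|\|Aa_j\| .$$

Also $\sum_j\|a_j\|\|Aa_j\|\le\|\tilde X\|_F\|A\tilde X\|_F\le n\sqrt\kappa$. The seminorm in (10) therefore has expectation at most $5\sqrt{3\kappa/U}$. Substituting both bounds in (10) proves the theorem. ∎

## Appendix C. Proofs of the Results in Section 5

### C.1 Some Auxiliary Lemmas

Write $O_*(a)$ for a random quantity whose $L^q$ norm is at most $C_qa$ for every $q$. We use three standard facts.

**(F1)** For $\xi\sim N(0,I)$, we have $\xi^\top Y\xi-\operatorname{tr}Y=O_*(\|Y\|_F)$. For symmetric $Y$ the variance is $2\|Y\|_F^2$.

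**(F2)** For a smooth map $f$ from a box in $\mathbb R^p$ to a normed space, $\sup\|f\|\le C\sum_{\beta\in\{0,1\}^p}\int\|\partial^\beta f\|$.

**(F3)** For a Gaussian design with independent groups and fixed $\lambda$, almost surely

$$\pi_0\to\varpi,\qquad\pi_k\to\varphi_k\int\gamma_k\,d\nu_k,\qquad\text{where }\gamma_k(\omega)=\frac{\varpi\omega}{\lambda_k+\varpi\omega}.$$

Here $\varpi\in(0,1)$ is the unique value for which these limits sum to one.

Fact (F3) is the deterministic equivalent of [23, Theorem 1]. That theorem allows $(I+\tilde X^\top\tilde X)^{-1}$ to be replaced by $(I+\varpi\Lambda^{-1/2}\Sigma\Lambda^{-1/2})^{-1}$ in normalized traces against bounded deterministic matrices. We apply it to $\pi_k=n^{-1}\operatorname{tr}P_k\big(I-(I+\tilde X^\top\tilde X)^{-1}\big)$.

Call a matrix function of $s$ *regular* if it and each of its derivatives are bounded in operator norm by constants. Under Assumption 2, both $A$ and $\mathcal B(A)$ lie between $cI$ and $I$. So $B_k$, $R$, $W_k$ and $W_k^\circ$ are regular.

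For regular $W$, put $\Phi=y^\top Wy/n$ and $\bar\Phi=\mathbb E\Phi$. Since $y\sim N(0,\sigma^2\Omega^*)$ with $\Omega^*=\Omega(\lambda^*)$, facts (F1) and (F2) give

$$\zeta:=\|\Phi-\bar\Phi\|_{C^1}=O_*(n^{-1/2}).\tag{11}$$

**Lemma 3.** *Let $W$ and $W^\circ$ be $p$-tuples of regular functions, with fields $\Phi$ and $\Phi^\circ$. Suppose that:*

*(i) $\|\partial^\beta(W_k-W_k^\circ)\|_F\le C\delta\sqrt n$ for $|\beta|\le1$;*

*(ii) $\bar\Phi(s^*)=\bar\Phi^\circ(s^*)=0$;*

*(iii) $\|\bar\Phi^\circ(s)\|\ge c\|s-s^*\|$ on the box.*

*Let $D$ be the Jacobian of $\bar\Phi^\circ$ at $s^*$. If $\delta$ is small, then with overwhelming probability $\Phi$ has a unique zero $\hat s$ in the box, and $\|\hat s-s^*\|\le C\zeta$. With $\hat s$ chosen anywhere in the box otherwise,*

$$\hat s-s^*=-D^{-1}\Phi^\circ(s^*)+O_*(\delta n^{-1/2}+n^{-1}).$$

**Proof.** By (i) and Cauchy–Schwarz, $\bar\Phi-\bar\Phi^\circ$ has Lipschitz constant $O(\delta)$. By (ii) and (iii), $\|\bar\Phi(s)\|\ge\frac c2\|s-s^*\|$ for small $\delta$. So every zero of $\Phi$ lies within $C\zeta$ of $s^*$.

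By (iii), $\|D^{-1}\|\le1/c$. The Jacobian of $\Phi$ at $s$ is within $C(\delta+\zeta+\|s-s^*\|)$ of $D$. When $\delta$ and $\zeta$ are below a constant, the map $s\mapsto s-D^{-1}\Phi(s)$ therefore contracts a fixed small ball around $s^*$ into itself. This gives existence and uniqueness. By (11), the condition on $\zeta$ holds with overwhelming probability.

On that event,

$$0=\Phi(s^*)+D(\hat s-s^*)+O\big((\delta+\zeta)\zeta\big).$$

Finally, $\Phi(s^*)-\Phi^\circ(s^*)$ is centered by (ii). It is $O_*(\delta n^{-1/2})$ by (i) and (F1). ∎

**Lemma 4.** *Under Assumption 2, $F\succeq cI$ throughout the box. With $\rho_k=\lambda_k/\lambda_k^*$,*

$$\mathbb EM=\sigma^2\pi_0^{-2}N(\rho-\mathbf 1),\qquad N=2(\pi_0I+\pi\mathbf 1^\top)F .$$

**Proof.** For $b\in\mathbb R^p$ and $b_0=b^\top\pi$,

$$2b^\top Fb=\frac1n\Big\|A^{1/2}\Big(\sum_k(b_k-b_0)\frac{G_k}{\lambda_k}-b_0I\Big)A^{1/2}\Big\|_F^2\ge c\|b\|^2 .$$

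Next,

$$\Omega^*A=I+\sum_{l\ge1}(\rho_l-1)B_l,\tag{12}$$

and $\pi_0B_k-\pi_kB_0$ is traceless. Substituting in $\mathbb EM_k=\sigma^2\operatorname{tr}(W_k^\circ\Omega^*)/n$ gives the first identity. The second follows from $\sum_{j=0}^pJ_{jl}=\pi_l$. ∎

**Proof of Lemma 2.** The standard bound on the norm of a Gaussian matrix gives $\|X\|^2\le Cn$ with probability tending to one. This event is invariant under $X\mapsto OX$ for orthogonal $O$, and we work on it.

Each matrix $Y=\partial^\beta(B_k-\pi_kI)$ is traceless and bounded in norm. Conditionally on $X^\top X$, its law is invariant under orthogonal conjugation. Its off-diagonal entries have equal second moments, and (9), applied to its symmetric part, controls the diagonal. Thus

$$\mathbb E\big[\|\mathcal B(Y)\|_F^2\mid X^\top X\big]\le\Big(\frac{m-1}{n-1}+\frac2{n+2}\Big)\|Y\|_F^2\le\frac{Cn}U .$$

Now (F2) gives $\delta=O_P(U^{-1/2})$.

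The off-diagonal part of $\sum_ka_kG_k$ has squared Frobenius norm $n\sum_{k,l}a_ka_lT_{kl}$, where

$$T_{kl}=n^{-2}\sum_{i\ne j}\frac{(x_i^\top P_kx_j)(x_i^\top P_lx_j)}{n}.$$

The summands have mean $\|P_k\Sigma P_l\|_F^2/n$ and bounded second moments. Those with disjoint index pairs are independent, so $\operatorname{Var}T_{kl}=O(1/n)$.

With probability tending to one, $n^{-1/2}\|a_0I+\sum_ka_kG_k\|_F$ is therefore at least $c\|(a_1,\dots,a_p)\|$ for all $a$. It also controls $|a_0|$, by the triangle inequality and $\|G_k\|\le C$. ∎

### C.2 Proof of Theorem 3

We check the hypotheses of Lemma 3 for $\Phi=\Psi$ and $\Phi^\circ=M$.

For (i), replace the factors $\mathcal B(B_k)$ and $\mathcal B(A)^{-1}$, and their derivatives, by the corresponding scalar matrices one at a time. Each replacement costs $O(\delta\sqrt n)$ in Frobenius norm. For the inverse, use

$$\mathcal B(A)^{-1}-\pi_0^{-1}I=-\pi_0^{-1}\mathcal B(A)^{-1}\big(\mathcal B(A)-\pi_0I\big).$$

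For (ii), note that $\theta_V(\lambda^*)=\mathbb E[\theta^*\mid y_{V^c}]$. The validation residual has conditional mean zero given $y_{V^c}$, and so

$$\mathbb E\Psi(\lambda^*)=\mathbb E\Psi^\infty(\lambda^*)=0.\tag{13}$$

Lemma 4 gives the rest of (ii), and (iii). It also gives $D=\sigma^2\pi_0^{-2}N$ at $\lambda^*$.

Write $y=\sigma(\Omega^*)^{1/2}\xi$. At $\lambda^*$, put

$$\Xi_k=\frac1n\,\xi^\top\big(A^{1/2}G_kA^{1/2}/\lambda_k-\pi_kI\big)\xi .$$

Then $M(\lambda^*)=\sigma^2\pi_0^{-2}(\pi_0I+\pi\mathbf 1^\top)\Xi$, and $\operatorname{Cov}\Xi=4F/n$ by (F1). Lemma 3 gives a unique zero of $\Psi$, with

$$\hat s-s^*=-(2F)^{-1}\Xi+O_*(\delta n^{-1/2}+n^{-1}).\tag{14}$$

Taking $W=W^\circ$ in Lemma 3 shows that $M$ also has a unique zero, with the same expansion.

**(a)** It remains to identify the zero of $M$ with the minimizer of $f_{ev}$. Let $\bar f$ be $f_{ev}$ with $y^\top Ay$ replaced by its mean.

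Consider the eigenvalues of $\Omega^*A$, which lie in a fixed compact subset of $(0,\infty)$. The difference $\bar f(s)-\bar f(s^*)$ is the logarithm of their mean minus the mean of their logarithms. It is thus at least a constant times their variance. By (12), that variance is $2(\rho-\mathbf 1)^\top F(\rho-\mathbf 1)$. Hence

$$\bar f(s)-\bar f(s^*)\ge c\|s-s^*\|^2 .$$

By (11), $\sup|f_{ev}-\bar f|$ is below any given constant with overwhelming probability. Every minimizer of $f_{ev}$ is then interior, so it is the zero of $M$ by (5). Subtracting the two expansions proves (a).

**(b)** Let $\Theta$ be the Jacobian of $\theta$ in $s$ at $s^*$. The fit $\theta$ is a regular matrix function applied to $y/\sqrt n$. Taylor's theorem and (F1) give

$$\theta(\hat\lambda)-\theta(\lambda^*)=\Theta(\hat s-s^*)+O_*(n^{-1}),\qquad\Theta^\top\Sigma\Theta=\Gamma+O_*(n^{-1/2}).\tag{15}$$

The leading term of (14) has covariance $F^{-1}/n$. Hölder's inequality now gives (b).

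**(c)** Let $\vartheta=(s,\log\sigma^2)$ now denote the true parameter, with given center $\vartheta_*$. Let $p_\vartheta$ be the density of $y$. Its Fisher information is $n\mathcal I(\vartheta)$, where

$$\mathcal I=\frac12\begin{pmatrix}(J_{kl})_{k,l\ge1}&-\pi\\-\pi^\top&1\end{pmatrix}.$$

The inverse is bounded, and its upper left block is $F^{-1}$.

Draw $\vartheta$ from a smooth bump density $w$ on the $\varepsilon$-ball, with $\int\|\nabla\log w\|^4w<\infty$. The score $S=\nabla_\vartheta\log(wp_\vartheta)$ satisfies

$$\mathbb E[SS^\top]/n=\mathcal I_*+O(\varepsilon)+O_\varepsilon(n^{-1}),\qquad\|S\|_{L^4}\le C\sqrt n+C_\varepsilon .$$

Let $\Theta_\vartheta$ be the Jacobian of $\theta(\lambda)$ in $\vartheta$. Its last column is zero. By (F1), both $\Theta_\vartheta^\top\Sigma\Theta_*$ and $\Theta_*^\top\Sigma\Theta_*$ are within $C(\varepsilon+n^{-1/2})$ of $\Gamma\oplus0$ in $L^2$.

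Put $a=\tilde\theta-\theta(\lambda)$ and $b=\Theta_*\mathcal I_*^{-1}S/n$. We may assume $\mathbb E\|a\|_\Sigma^2<\infty$. Integration by parts in $\vartheta$, for fixed $y$, gives

$$n\,\mathbb E[a^\top\Sigma b]=\mathbb E\operatorname{tr}\big(\Theta_\vartheta^\top\Sigma\Theta_*\mathcal I_*^{-1}\big)=\mathcal E^*+O(\varepsilon+n^{-1/2}).$$

The moment bounds on $S$ give $n\mathbb E\|b\|_\Sigma^2=\mathcal E^*+O(\varepsilon)+O_\varepsilon(n^{-1/2})$. Now apply $\|a\|_\Sigma^2\ge2a^\top\Sigma b-\|b\|_\Sigma^2$, and bound the supremum below by the average over $\vartheta$. ∎

### C.3 Proof of Theorem 4

*The outer step.* Let $\hat\rho_k=\hat\lambda_k/\lambda_k^*$. The function $\Psi-\mathbb EM$ has Lipschitz constant $O(\delta+\zeta)$. Also $\Psi(\hat\lambda)=0$ and $\|\hat\rho-\mathbf 1\|\le C\zeta$. Since $\pi_0^{-2}N$ is Lipschitz, Lemma 4 gives

$$\Psi(\lambda)=\sigma^2\pi_0^{-2}N(\lambda)(\rho-\hat\rho)+O\big((\delta+\zeta)\|\rho-\hat\rho\|\big).$$

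Suppose that $\delta$, $\zeta$ and $\eta$ are small. By (6), the step $\lambda\mapsto\lambda-\eta\Psi(\lambda)$ multiplies $\|\rho-\hat\rho\|_\infty$ by at most $1-c\eta$. Clipping does not increase this distance.

*The coupled iteration.* Put

$$D_t=\|\rho^t-\hat\rho\|_\infty,\qquad E_t=\max_V\|\theta_V^t-\theta_V(\lambda^t)\| .$$

The inner step contracts by the factor $1-\alpha\lambda_-$, so the inner iterates are bounded uniformly in $\eta$. The outer step in (2) therefore differs from $-\eta\Psi(\lambda^t)$ by $O(\eta E_t)$. The functions $\theta_V$ and $\Psi$ are Lipschitz on the box. Hence, for some $L$ that depends on the data and the initialization but not on $\eta$,

$$D_{t+1}\le(1-c\eta)D_t+L\eta E_t,\qquad E_{t+1}\le(1-\alpha\lambda_-)E_t+L\eta(D_t+E_t).$$

For small $\eta$, the quantity $D_t+\sqrt\eta\,E_t$ shrinks by the factor $1-c\eta/2$ at every step.

*Condition (6).* For $p=1$, Lemma 4 gives $N=2F\ge c$.

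Now take independent Gaussian groups. The derivatives of $\pi_0,\dots,\pi_p$ of each order are bounded. By Arzelà–Ascoli, the convergence in (F3) is uniform on the box and extends to derivatives.

For $k,l\ge1$ we have exactly

$$\partial_l\pi_0=J_{0l},\qquad\partial_l\pi_k=J_{kl}-\mathbf 1_{k=l}\pi_k .$$

Put $\psi_k=\varphi_k\int\gamma_k^2d\nu_k$. Differentiating the limit in (F3) gives

$$\partial_l\pi_k=(\pi_k-\psi_k)\big(J_{0l}/\pi_0-\mathbf 1_{k=l}\big)+o(1).$$

Comparing the two expressions gives

$$N_{kl}=\psi_k\big(\pi_0\mathbf 1_{k=l}-J_{0l}\big)+o(1).$$

We have $J_{0l}\ge0$ and $\sum_{l=0}^pJ_{0l}=\pi_0$. So the left side of (6) equals $\psi_kJ_{00}+o(1)$, which is bounded away from zero. ∎

### C.4 Proof of Theorem 5

By Lemma 2, we may assume that Assumption 2 holds and that $\delta\to0$. Let $\langle\cdot\rangle$ denote the average over the eigenvalues $a$ of $A$. Put

$$b=\langle a^2\rangle/\langle a\rangle,\qquad w(a)=a^2-ba .$$

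For $p=1$ we have $\partial A=A-A^2$ and $2F=\operatorname{Var}(a)$.

*The zero of the exact hypergradient.* By Lemma 1, $\lambda\Psi^\infty=y^\top Wy/n$ with $W=\frac12\partial(R^\top R)$. Take

$$W^\circ=\tfrac12\partial(A^2/\pi_0^2)=-\pi_0^{-2}A\,w(A).$$

Hypothesis (i) of Lemma 3 holds as before, since $\delta$ includes second derivatives. From $\Omega^*=\rho\Omega+(1-\rho)I$ and $\langle w\rangle=0$ we obtain

$$\bar\Phi^\circ=\sigma^2\pi_0^{-2}\langle aw\rangle(\rho-1).$$

Moreover $\langle aw\rangle=\langle a(a-b)^2\rangle\ge c\operatorname{Var}(a)$, which is bounded away from zero by Lemma 4. Together with (13), this verifies (ii) and (iii).

Lemma 3 gives a unique zero, whose deviation from $s^*$ has leading term $\xi^\top w(A)\xi/(n\langle aw\rangle)$. Arguing as in (15),

$$n\operatorname{Exc}(\theta(\hat\lambda^\infty))=\frac{2\Gamma\langle w^2\rangle}{\langle aw\rangle^2}+o(1),\qquad n\operatorname{Exc}(\theta(\hat\lambda))=\frac{2\Gamma}{\operatorname{Var}(a)}+o(1).$$

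Here $\Gamma=\sigma^2\operatorname{tr}(A^3X\Sigma X^\top)/(n\lambda^*)^2$. It is bounded away from zero, because $\operatorname{tr}(X\Sigma X^\top)/n^2\to\varphi\int\omega^2d\nu>0$. The ratio of the excess errors is therefore

$$\frac{\operatorname{Var}(a)\,\langle w^2\rangle}{\langle aw\rangle^2}+o(1).\tag{16}$$

*The limit.* Let $g_j=\lim n^{-1}\operatorname{tr}(G_1+\lambda I)^{-j}$. By (F3), $g_1=\varpi/\lambda$ is the solution $g$ of (7) at $\lambda$. Convergence of derivatives gives $g_{j+1}=-j^{-1}\,dg_j/d\lambda$.

Put $\Delta=1-\psi$. It lies in $(0,1)$, since $0<\psi\le1-\varpi$. Differentiating (7) gives $d\lambda/dg=-\Delta/g^2$. From $g\,d\gamma/dg=\gamma(1-\gamma)$ we get

$$g\,\frac{d\Delta}{dg}=-2u,\qquad g\,\frac{du}{dg}=3v-u .$$

Hence

$$\frac{g_2}{g^2}=\frac1\Delta,\qquad\frac{g_3}{g^3}=\frac{\Delta+u}{\Delta^3},\qquad\frac{g_4}{g^4}=\frac{\Delta(\Delta+v)+2u(\Delta+u)}{\Delta^5}.$$

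Expression (16) does not change when $a$ is rescaled. Normalize $\langle a\rangle=1$, so that $\langle a^j\rangle\to g_j/g^j$. Then

$$\operatorname{Var}(a)\to\frac\psi\Delta,\qquad\langle aw\rangle\to\frac u{\Delta^3},\qquad\langle w^2\rangle\to\frac{\Delta v+2u^2}{\Delta^5}.$$

So (16) tends to $2\psi+\Delta\psi v/u^2$. Cauchy–Schwarz gives $u^2\le\psi v$, with equality when $\nu$ is a point mass.

*Unboundedness.* Take $\varphi=1/2$ and $\lambda^*=1$. Let $\nu$ put mass $\varepsilon$ at $1$ and mass $1-\varepsilon$ at $1/\varepsilon$. Then $g\in[1/2,1]$, so $\gamma(1)\in[1/3,1/2]$ and $1-\gamma(1/\varepsilon)\le2\varepsilon$.

It follows that $v\ge c\varepsilon$, $u\le C\varepsilon$ and $c\le\psi\le1/2$, with absolute constants. The limit is then at least $c/\varepsilon$. ∎
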